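\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Rb{{\mathbb R}}
\def\Lb{{\mathbb L}}
\def\1{{\mathbf 1}}
\def\ES{{\rm ES}}
\def\ESh{\widehat{\rm ES}}
\def\Ik{{\mathfrak I}}
\def\Rr{{\rm R}}
\def\eps{\varepsilon}

\title{Optimal computation of Expected Shortfall\\ without detecting the worst scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The historical expected shortfall is the average of the $m$ largest of $n$ scenario losses, each of which is only accessible by Monte Carlo. Bouchard, Reghai and Virrion bounded the $\Lb^p$-error of $L$-step algorithms that detect these $m$ scenarios and then price them. We determine, up to numerical constants and for all $m\le n/2$, $L\ge1$ and $p\ge1$, the smallest worst-case $\Lb^p$-error of an $L$-step algorithm using $K$ evaluations. For Gaussian pricing errors of variance $\sigma^2$, $p\le m$ and $K$ above an almost linear threshold in $n$, it is
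$$
\sigma\sqrt{\frac{p\,n}{m\,K}\;D\;\log^{(L)}\Big(\frac{n}{m}D\Big)},\qquad D=\log\frac{em}{p},
$$
where $\log^{(L)}$ is the $L$ times iterated logarithm. The upper bound extends to sub-gamma errors and requires no separation between scenarios. The lower bound covers all adaptive randomized strategies. For fixed $m/n$ and $p$, the optimal error is of order $\sigma(\log n\,\log^{(L+1)}n/K)^{1/2}$, whereas any selection of $m$ scenarios incurs a worst-case error of order at least $\sigma(n/K)^{1/2}$.
\end{abstract}

\section{Introduction}

Under the Basel rules for market risk \cite{basel}, capital is computed from an expected shortfall over a prescribed list of historical scenarios. If $\mu^1,\dots,\mu^n$ are the losses of a book in these scenarios, the quantity of interest is
\begin{equation}\label{eq:ES}
\ES=\ES(\mu):=\max_{|A|=m}\frac1m\sum_{i\in A}\mu^i .
\end{equation}
Each $\mu^i$ is an expectation that has to be simulated. Two resources are limited: the total number $K$ of simulated payoffs, and the number $L$ of times that the pricer is launched. We assume throughout that $1\le m\le n/2$.

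Bouchard, Reghai and Virrion \cite{BRV}, who write $n_s$ and $n_w$ for $n$ and $m$, discard scenarios step by step until $m$ remain, and average the estimates of the survivors. Their main result, \cite[Proposition 2.2 and Corollary 2.3]{BRV}, is a non-asymptotic $\Lb^p$-bound made of a selection term and of Monte Carlo terms. The selection term is small when the losses are well separated. In the worst case it is at least of order $\sigma\sqrt{n/K}$, where $\sigma^2$ is the variance of a payoff, however the algorithm is tuned.

The same barrier appears in the literature on multi-armed bandits. For bounded payoffs, Zhou, Chen and Li \cite{ZCL} showed that selecting $m$ scenarios whose average is within $\eps$ of $\ES$, with probability $1-e^{-p}$, takes of the order of $n\eps^{-2}(1+p/m)$ samples. Agarwal et al.~\cite{AAAK} and Jin et al.~\cite{JSXC} studied selection in few rounds, where iterated logarithms appear. To our knowledge, selection followed by pricing gives the best guarantees stated so far for \eqref{eq:ES} that are uniform in $\mu$.

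A second line of work concerns nested simulation, in which scenarios are drawn from a distribution \cite{BDM,GJ}. Multilevel methods reach the usual Monte Carlo rate for the expected shortfall under density assumptions \cite{GH,LLSZ}, which a finite list of scenarios cannot satisfy. Optimal rates for nested expectations of functions with a kink, and the role of adaptivity in that model, are the subject of the recent preprints \cite{Dew1,Dew2,curv}. We could not consult their texts, and claim no priority for the fact that a kink costs a logarithm. Finally, Lee and Valiant \cite{LV} found the optimal adaptive cost of estimating the proportion of positive coins in a population, for a known threshold and a known gap. They also showed that non-adaptive methods lose a logarithm of this proportion.

In this paper, we find the optimal worst-case error in the model of \cite{BRV}. Set $\log^{(1)}x:=1\vee\log x$ and $\log^{(\ell+1)}:=\log^{(1)}\circ\log^{(\ell)}$. Given $p\ge1$, let
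\begin{equation}\label{eq:rate}
D:=\log\frac{em}{p\wedge m},\quad \Lambda:=\log^{(L)}\Big(\frac nmD\Big),\quad H:=D\Big(\Lambda+\frac pm\Big),\quad \Rr:=\sqrt{\frac{p\wedge m}{m}\,\frac{nH}{K}} .
\end{equation}
Theorem \ref{thm:upper} gives an $L$-step algorithm with $\Lb^p$-error of order $\sigma\Rr$, plus a term in $1/K$ for sub-gamma payoffs. Theorem \ref{thm:lower} shows that no $L$-step algorithm does better. The constants depend on none of $n,m,K,L,p$.

When $m$ is bounded, $\Rr$ has the iterated logarithmic form known for selection. When $m$ grows, computing $\ES$ becomes much cheaper than finding the worst scenarios. For fixed $m/n$ and $p$, the factor $n$ in the squared error is replaced by $\log n\,\log\log n$ with one step, by $\log n\,\log\log\log n$ with two steps, and by $\log n$ when the number of steps is free.

Section \ref{sec:upper} describes the algorithm and bounds its error. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:compl} shows how to retain the benefits that \cite{BRV} draws from common paths and from well separated scenarios. The letter $C$ denotes positive numerical constants that may change from line to line, and $\|\cdot\|_p$ is the $\Lb^p$-norm. The Bernstein, Chernoff, Harris and Pinsker inequalities are used in their usual forms, see \cite{BLM}.

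\section{Algorithm with a randomized effort allocation}\label{sec:upper}

Let $(P^1_k,\dots,P^n_k)_{k\ge1}$ be independent copies of a random vector $P$ with mean $\mu\in\Rb^n$. The variable $P^i_k$ is the payoff of scenario $i$ on path $k$. At each of its steps, an \emph{$L$-step strategy with budget $K$} observes $P^i_k$ for a set of pairs $(i,k)$, chosen from the past observations and an independent random seed. It observes at most $K$ values in total, and then returns an estimator. The algorithms of \cite{BRV} are of this form, with the same notion of cost.

\begin{assumption}\label{ass}
There are known constants $\sigma>0$ and $c\ge0$ such that
$$
\log\E\big[e^{u(P^i-\mu^i)}\big]\le\frac{\sigma^2u^2}{2(1-c|u|)}\quad\mbox{ for } c|u|<1\mbox{ and } i\le n .
$$
\end{assumption}

This follows from Bernstein's moment condition. Nothing is assumed on $\mu$ or on the dependence between the components of $P$.

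\subsection{The algorithm}\label{subsec:algo}

Fix $p\ge1$ and $K\ge 2500\,nH$, and set
$$
J:=\Big\lfloor\log_2\frac m{p\wedge m}\Big\rfloor,\quad N:=\Big\lfloor\frac K{2500\,nH}\Big\rfloor,\quad \eps:=\frac\sigma{\sqrt{2^JN}}+\frac cN,\quad b:=2^{J/2}.
$$
The algorithm has layers $j=0,\dots,J$, which run in parallel. Layer $j$ has batch size $N_j:=2^jN$ and precision $h_j:=2^{(J-j)/2}\eps$, so that
\begin{equation}\label{eq:Nh}
N_jh_j^2\ge\sigma^2\quad\mbox{ and }\quad N_jh_j\ge bc .
\end{equation}
Let $\lambda_0=\lambda_1:=\Lambda+p/m$ and $\lambda_{\ell+1}:=e^{\lambda_\ell}$ for $\ell\ge1$. Then
\begin{equation}\label{eq:lambda}
\lambda_\ell\ge2^{\ell-1}\lambda_1\ \mbox{ for }\ell\ge1,\qquad \lambda_{L+1}\ge nD/m,\qquad J+1\le 2D .
\end{equation}
All the empirical means below use disjoint batches of paths, reserved in advance for every scenario, layer and step. They are therefore defined, and independent, whether or not the algorithm computes them.

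\paragraph{Screening.} We first describe how layer $j$ treats a set $S$ of scenarios. For $i\in S$ and $0\le\ell\le L$, let $X^i_\ell$ be the mean of $\lceil120\lambda_\ell\rceil N_j$ payoffs of scenario $i$. The $X^i_0$ are computed at the first step. They give to each cell $[zh_j,(z+1)h_j)$, $z\in\mathbb Z$, the weight
$$
\omega(z):=\sum_{i\in S}e^{-|X^i_0/h_j-z|}.
$$
Start from $\Ik_0:=S$. At step $\ell$, compute $X^i_\ell$ for $i\in\Ik_{\ell-1}$. If $\ell<L$, call the cell $z$ \emph{crowded} when it contains more than $\omega(z)/\lambda_{\ell+1}^2$ of these values. The scenarios in crowded cells stop, and the others form $\Ik_\ell$. At step $L$, all the remaining scenarios stop. A scenario that stops at step $\ell$ receives the score $Y^i:=X^i_\ell$.

Since $\sum_z\omega(z)\le3|S|$, we have $|\Ik_\ell|\le3|S|/\lambda_{\ell+1}^2$ for $1\le\ell<L$. The screening thus costs at most
\begin{equation}\label{eq:cost}
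121\,|S|N_j\Big(2\lambda_1+3\sum_{\ell\ge1}\lambda_{\ell+1}^{-1}\Big)\le605\,\lambda_1|S|N_j .
\end{equation}

\paragraph{Subsampling.} Add fewer than $2^J$ dummy indexes to $\{1,\dots,n\}$ so as to get a multiple of $2^J$. Play $J$ rounds of a knock-out tournament with a fixed bracket, each match being decided by an independent fair coin. Let $S_j$ be the set of true scenarios still present after $j$ rounds. Then $\{1,\dots,n\}=S_0\supset\dots\supset S_J$ and $|S_j|\le2n2^{-j}$. After $j$ rounds, the winners of the blocks of size $2^j$ are independent and uniformly distributed in their blocks. Since $1+x\le e^x$, it follows that
\begin{equation}\label{eq:T}
\log\E\Big[\exp\Big(\sum_{i\in S_j}U^i\Big)\Big]\le2^{-j}\sum_{i\le n}\big(\E[e^{U^i}]-1\big)
\end{equation}
whenever the $U^i$ are independent of each other and of the tournament.

Layer $j$ screens $S_j$, which gives scores $Y^i_j$. At the first step, it also computes for each $i\in S_j$ the mean $Z^i_j$ of $N_j$ further payoffs. By \eqref{eq:lambda} and \eqref{eq:cost}, the total cost is at most $1212(J+1)\lambda_1nN\le K$.

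\paragraph{The estimator.} If $p>m$, there is only one layer, and $\ESh$ is the average of the $m$ largest scores.

If $p\le m$, we start from the formula of Rockafellar and Uryasev \cite{RU},
\begin{equation}\label{eq:RU}
\ES=\min_{t\in\Rb}G(t),\quad\mbox{ where } G(t):=t+\frac{F(t)}m\ \mbox{ and }\ F(t):=\sum_{i\le n}(\mu^i-t)^+ .
\end{equation}
With $I^i_j(t):=\1_{\{Y^i_j\ge t+3h_j\}}$ and $I^i_{-1}:=0$, define
$$
\hat F(t):=\sum_{j=0}^J2^j\sum_{i\in S_j}(Z^i_j-t)\big(I^i_j(t)-I^i_{j-1}(t)\big),\qquad \Pi(t):=\#\{i\in S_J:Y^i_J\ge t-\eps\}.
$$
Let $\kappa>0$ be the numerical constant fixed in Section \ref{subsec:proof}, and $\theta:=\kappa m/(2^J\eps)$. The estimator is
\begin{equation}\label{eq:est}
\ESh:=\frac1\theta\log\frac{\int_\Rb e^{-\hat\Phi(t)}dt}{\int_\Rb e^{-2\hat\Phi(t)}dt},\qquad\mbox{ where }\ \hat\Phi(t):=\theta\Big(t+\frac{\hat F(t)}m\Big)+\frac{\Pi(t)}{32}.
\end{equation}
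The function $\hat\Phi$ has $O(n)$ affine pieces, with slope $\theta$ near $+\infty$ and $\theta(1-n/m)<0$ near $-\infty$. Both integrals are therefore finite and explicit.

\subsection{Bound on the $\Lb^p$ error for sub-gamma distributions}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $p\ge1$, $L\ge1$ and $K\ge2500\,nH$. The above algorithm is an $L$-step strategy with budget $K$, and
$$
\|\ESh-\ES\|_p\le\delta:=C\Big(\sigma\Rr+c\,\frac{nH}K\Big).
$$
More precisely, $\E[\exp(p|\ESh-\ES|/\delta)]\le e^p$.
\end{theorem}

We first explain the role of each ingredient. The sum $\hat F$ is telescopic, as in multilevel Monte Carlo \cite{Giles,GH}. The use of random precisions to estimate a finite sum also appears in \cite{AKO}. The layers have equal budgets, whence the factor $D$. A scenario above $t$ contributes mainly to the few layers whose precision is comparable to $\mu^i-t$, so that no second factor $D$ enters the variance.

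The scenarios below $t$ are the difficulty, because each of them may cross the threshold by accident in every layer. The proportion of such false alarms has to be brought down to $m/(nD)$. As in \cite{AAAK}, sample sizes that grow like a tower of exponentials achieve this at the price $\Lambda$. Our stopping rule is based on crowding rather than on ranks, which lets a single run serve every threshold $t$.

Finally, \eqref{eq:est} is a soft minimum. It relies on the familiar fact that the Gibbs measure of a convex function concentrates on almost optimal points, see e.g.~\cite{KV}. It only needs estimates at fixed $t$, and so avoids a union bound over thresholds. The penalty $\Pi$ compensates for the fluctuations of $\hat F(t)$ when many scenarios lie above $t$.

\subsection{Control of false alarms}

Set $\rho(x):=x^2\wedge b|x|$. Note that $\rho(x)\ge x$ for $x\ge1$ and that $\rho(x+y)\le2\rho(x)+2\rho(y)$. The next lemma bounds the false alarms by the number of scenarios that are truly above the threshold and are scored close to it.

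\begin{lemma}\label{lem:screen}
Apply the screening of layer $j$ to a deterministic set $S$, and write $h:=h_j$.

{\rm(a)} The variables $\zeta^i:=\max_{1\le\ell\le L}|X^i_\ell-\mu^i|/h$ are independent, $|Y^i-\mu^i|\le h\zeta^i$, and $\E[e^{5\lambda_1\rho(\zeta^i)}]\le2$.

{\rm(b)} For each $t\in\Rb$, there is a random variable $\Gamma\ge0$ such that $\E[e^\Gamma]\le2e^{|S|/\lambda_{L+1}}$ and
\begin{equation}\label{eq:FA}
\lambda_1\sum_{i\in S:\,\mu^i\le t}\rho\Big(\frac{Y^i-\mu^i}h\Big)\1_{\{Y^i\ge t+2h\}}\le3\sum_{i\in S:\,\mu^i>t}e^{-|Y^i-t|/h}+2\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $h=1$, and set $\xi^i_\ell:=X^i_\ell-\mu^i$. Bernstein's inequality and \eqref{eq:Nh} give $\Pb[|\xi^i_\ell|\ge x]\le2e^{-30\lambda_\ell\rho(x)}$. By integration,
\begin{equation}\label{eq:mom}
\E\big[e^{10\lambda_\ell\rho(\xi^i_\ell)}\big]\le2 .
\end{equation}
By \eqref{eq:lambda}, $5\lambda_1\rho(\zeta^i)\le\sum_{\ell=1}^L2^{-\ell}\,10\lambda_\ell\rho(\xi^i_\ell)$, and (a) follows by convexity.

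We turn to (b). Let $S^-:=\{i\in S:\mu^i\le t\}$ and $S^+:=S\setminus S^-$. Let $Q_\ell$ be the sum of $\lambda_\ell\rho(\xi^i_\ell)$ over the $i\in S^-$ that stop at step $\ell$ with $Y^i\ge t+2$. The left-hand side of \eqref{eq:FA} is at most $\sum_\ell2^{1-\ell}Q_\ell$. For integers $z\ge t+1$, set
$$
B_\ell(z):=\lambda_\ell\sum_{i\in S^-}\rho(\xi^i_\ell)\1_{\{X^i_\ell\ge z\}},\qquad \gamma_\ell(z):=e^{-(z-t)-2\lambda_\ell}.
$$
Each non-zero term contributes at least $z-t\ge1$ to $B_\ell(z)$. Define
$$
\Gamma_\ell:=\sup_{z\ge t+1}\big(2B_\ell(z)-\gamma_\ell(z)\omega(z)\big)^+\ \mbox{ for }\ell<L,\qquad\Gamma_L:=B_L(\lceil t+1\rceil),\qquad\Gamma:=\sum_{\ell=1}^L2^{-\ell}\Gamma_\ell .
$$

Clearly $Q_L\le\Gamma_L$. If $\ell<L$ and $Q_\ell>0$, let $z$ be the smallest integer $z\ge t+1$ whose cell is crowded at step $\ell$. Every scenario counted in $Q_\ell$ lies in such a cell, so that $z$ exists and $Q_\ell\le B_\ell(z)$. Let $g$ be the number of scenarios of $S^+$ that stop in cell $z$ at step $\ell$. As the cell is crowded, $g+B_\ell(z)>e^{-2\lambda_\ell}\omega(z)$. Hence
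$$
Q_\ell\le B_\ell(z)+e^{-(z-t)}\big(g+B_\ell(z)-e^{-2\lambda_\ell}\omega(z)\big)\le e^{-(z-t)}g+\Gamma_\ell .
$$
Each of these $g$ scenarios satisfies $e^{-(z-t)}\le3e^{-|Y^i-t|}$, and a scenario stops only once. Summing over $\ell$ proves \eqref{eq:FA}.

It remains to bound $\E[e^\Gamma]$. Fix $z\ge t+1$ and $i\in S^-$, and let $d:=z-\mu^i\ge z-t\ge1$. By \eqref{eq:mom},
\begin{equation}\label{eq:one}
\E\big[\exp\big(3\lambda_\ell\rho(\xi^i_\ell)\1_{\{\xi^i_\ell\ge d\}}\big)\big]\le1+2e^{-7\lambda_\ell d}.
\end{equation}
Moreover, $\E[e^{-|X^i_0-z|}]\ge e^{-d-1}\Pb[|\xi^i_0|\le1]\ge e^{-d}/4$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$
\E\big[\exp\big(-\gamma_\ell(z)e^{-|X^i_0-z|}\big)\big]\le1-\tfrac18\gamma_\ell(z)e^{-d}\le1-\tfrac18e^{-4\lambda_\ell d}.
$$
As $2e^{-3}\le1/8$, the product of the last two bounds is at most one. By independence, $\E[e^{3B_\ell(z)-\gamma_\ell(z)\omega(z)}]\le1$. Since $B_\ell(z)>0$ implies $B_\ell(z)\ge z-t$, we get for $\ell<L$
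$$
\E[e^{\Gamma_\ell}]\le1+\sum_{z\ge t+1}e^{-(z-t)}\,\E\big[e^{3B_\ell(z)-\gamma_\ell(z)\omega(z)}\big]\le2 .
$$
Finally, \eqref{eq:one} gives $\E[e^{\Gamma_L}]\le(1+2e^{-7\lambda_L})^{|S|}\le e^{|S|/\lambda_{L+1}}$. We conclude by convexity.
\end{proof}

Below, the lemma is applied to $S_j$ conditionally on the tournament. The variables $\zeta^i_j$ of layer $j$ are defined for all $i\le n$ and are independent of the tournament.

\subsection{Error at a fixed threshold}

Let $\nu(t):=\#\{i\le n:\mu^i>t\}$ and $\mathcal E(t):=(\hat F(t)-F(t))/(2^J\eps)$.

\begin{lemma}\label{lem:point}
There is a numerical constant $C_1$ such that, for all $t\in\Rb$ and $|u|\le1/72$,
$$
\log\E\big[e^{u\mathcal E(t)}\big]\le C_1|u|\,2^{-J}\big(m+\nu(t)\big).
$$
\end{lemma}

\begin{proof}
We omit $t$ from the notation. Let $d^i_j:=(\mu^i-t)/h_j$, $O^i_j:=\1_{\{d^i_j>1\}}$ and $O^i_{-1}:=0$. Note that $O^i_j$ is non-decreasing in $j$. Set
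$$
V_j:=\sum_{i\in S_j}\Big[\big(1\vee\rho(d^i_j)\big)\1_{\{I^i_j\ne O^i_j\}}+d^i_j\1_{\{0<d^i_j\le1\}}+O^i_j-O^i_{j-1}\Big],\qquad V:=\sum_{j=0}^J2^{j-J}V_j .
$$

\emph{Step 1.} We show that
\begin{equation}\label{eq:V}
\log\E[e^{V/8}]\le C2^{-J}(m+\nu).
\end{equation}
If $O^i_j=0$ and $I^i_j=1$, then $(Y^i_j-\mu^i)/h_j\ge3-d^i_j\ge2\vee|d^i_j|$. The corresponding terms of $V_j$ are therefore controlled by Lemma \ref{lem:screen}(b) at the threshold $t+h_j$, with a remainder that we call $\Gamma^{(j)}$. If $O^i_j=1$ and $I^i_j=0$, then $\zeta^i_j>d^i_j-3$. Thus $V_j\le2\Gamma^{(j)}+\sum_{i\in S_j}U^i_j$, where, writing $d=d^i_j$ and $\zeta=\zeta^i_j$,
$$
U^i_j:=\1_{\{d>1\}}\Big[\rho(d)\1_{\{\zeta>d-3\}}+3e^{-(d-1-\zeta)^+}\Big]+d\1_{\{0<d\le1\}}+O^i_j-O^i_{j-1}.
$$
We claim that
$$
\E[e^{U^i_j}]-1\le Cv^i_j,\qquad\mbox{ where }\ v^i_j:=(d\wedge d^{-1})\1_{\{d>0\}}+O^i_j-O^i_{j-1}.
$$
If $d\le1$, then $U^i_j=v^i_j\le1$. If $d>1$, then $U^i_j\le2\rho(\zeta)+22$, which settles the case $d\le6$ by Lemma \ref{lem:screen}(a). If $d>6$, the same bound gives $\E[e^{U^i_j}\1_{\{\zeta>d/2\}}]\le Ce^{-3d/2}$, while $U^i_j\le3e^{1-d/2}+O^i_j-O^i_{j-1}$ on $\{\zeta\le d/2\}$. This proves the claim.

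By the Cauchy--Schwarz inequality and \eqref{eq:T},
$$
\log\E[e^{V_j/4}]\le1+2^{-j}\frac n{\lambda_{L+1}}+C2^{-j}\sum_{i\le n}v^i_j .
$$
The sequence $(d^i_j)_j$ is geometric with ratio $\sqrt2$, so that $\sum_jv^i_j\le C\1_{\{\mu^i>t\}}$. H\"older's inequality with the weights $2^{j-J-1}$, whose sum is less than one, gives
$$
\log\E[e^{V/8}]\le1+2^{-J-1}\Big(\frac{(J+1)n}{\lambda_{L+1}}+C\nu\Big).
$$
Together with \eqref{eq:lambda} and $2^J\le m$, this is \eqref{eq:V}.

\emph{Step 2.} Let $\Delta^i_j:=(\mu^i-t)^+-(\mu^i-t)I^i_j$, which is equal to $0$ or to $|\mu^i-t|$. By the definition of $V_j$, and with $V_{-1}:=0$,
\begin{equation}\label{eq:dom}
\sum_{i\in S_j}\Big[\frac{\Delta^i_j}{h_j}\vee\rho\Big(\frac{\Delta^i_j}{h_j}\Big)\Big]\le V_j,\qquad\#\{i\in S_j:I^i_j\ne I^i_{j-1}\}\le V_j+V_{j-1}.
\end{equation}
Set $\beta_j:=2^jh_j/(2^J\eps)=2^{(j-J)/2}\in[1/b,1]$. A summation by parts gives $\mathcal E=M+M'-\sum_{i\in S_J}\Delta^i_J/\eps$, where
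$$
M:=\sum_{j=0}^{J-1}\frac{\beta_j}{h_j}\Big(2\sum_{i\in S_{j+1}}\Delta^i_j-\sum_{i\in S_j}\Delta^i_j\Big),\qquad M':=\sum_{j=0}^J\beta_j\sum_{i\in S_j}\frac{Z^i_j-\mu^i}{h_j}(I^i_j-I^i_{j-1}).
$$

Take $|u|=1/24$. Let $\mathcal G_j$ be generated by all the screening batches and the first $j$ rounds of the tournament. The variables $V_j$ and $(\Delta^i_j)_{i\in S_j}$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the $j$-th term of $M$ is a sum, over the matches $\{i,i'\}$ of round $j+1$, of independent symmetric signs times $\beta_j(\Delta^i_j-\Delta^{i'}_j)/h_j$, with $\Delta=0$ for a dummy. We have $|\Delta^i_j-\Delta^{i'}_j|\le\Delta^i_j\vee\Delta^{i'}_j$ and
$$
\log\cosh(u\beta_jx)\le(u\beta_jx)^2\wedge|u\beta_jx|\le|u|\beta_j^2\rho(x).
$$
By \eqref{eq:dom} and successive conditioning, $\E[e^{uM-|u|V}]\le1$.

Assumption \ref{ass} and \eqref{eq:Nh} give $\log\E[e^{y(Z^i_j-\mu^i)/h_j}]\le y^2$ for $|y|\le1/2$. The $Z^i_j$ are independent of each other and of $\mathcal G_J$. By \eqref{eq:dom}, $\log\E[e^{uM'}|\mathcal G_J]\le3u^2V$, and therefore $\E[e^{uM'-|u|V}]\le1$.

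Since $\sum_{i\in S_J}\Delta^i_J/\eps\le V$, we have
$$
u\mathcal E\le(uM-|u|V)+(uM'-|u|V)+V/8 .
$$
H\"older's inequality gives $\E[e^{\pm\mathcal E/72}]\le\E[e^{V/8}]^{1/3}$. The result follows from \eqref{eq:V} and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{subsec:proof}

Fix $\kappa>0$ such that $8\kappa\le1/72$ and $8\kappa C_1\le1/5$. We have $\eps\le C(\sigma\Rr+cnH/K)$. By Jensen's inequality and the bound $y^p\le e^{p(y-1)}$ for $y\ge0$, it suffices to prove that
\begin{equation}\label{eq:goal}
\E\big[\exp\big(\kappa p|\ESh-\ES|/\eps\big)\big]\le e^{Cp}.
\end{equation}

\paragraph{The case $p\le m$.} Here $p\le2^{-J}m\le2p$, so that $\kappa p\le\theta\eps\le2\kappa p$. Set
$$
\Phi:=\theta(G-\ES)\ge0,\qquad\Psi:=\hat\Phi-\theta\,\ES=\Phi+\kappa\mathcal E+\Pi/32 .
$$
We first bound $\Psi$ from below. The penalty $\Pi(t)$ counts every $i\in S_J$ with $\mu^i>t$ and $\zeta^i_J\le1$. By \eqref{eq:T} and Lemma \ref{lem:screen}(a),
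$$
\log\E[e^{-\Pi(t)/4}]\le-(1-2e^{-5})(1-e^{-1/4})2^{-J}\nu(t)\le-2^{-J}\nu(t)/5 .
$$
We combine this with Lemma \ref{lem:point} for $u=-8\kappa$, by the Cauchy--Schwarz inequality. The terms in $\nu(t)$ cancel, and
\begin{equation}\label{eq:below}
\E[e^{-4\Psi(t)}]\le e^{p-4\Phi(t)}\quad\mbox{ for all }t\in\Rb .
\end{equation}

We now bound $\Psi$ from above on a suitable interval. The function $G$ is convex and coercive, with right derivative $1-\nu/m\le1$. Hence $T_0:=\{G\le\ES+\eps\}$ is a compact interval of positive length. For $t_0\in T_0$,
$$
\eps\ge G(t_0)-G(t_0+\eps)\ge\eps\big(\nu(t_0+\eps)/m-1\big).
$$
On $T:=T_0+4\eps$, we thus have $\nu(t)\le\nu(t-3\eps)\le2m$ and $\Phi(t)\le5\theta\eps\le Cp$. Lemma \ref{lem:screen}(b) at the threshold $t-3\eps$ gives
$$
\Pi(t)\le4\,\#\{i\in S_J:\mu^i>t-3\eps\}+2\Gamma .
$$
By \eqref{eq:lambda}, \eqref{eq:T} and the Cauchy--Schwarz inequality, $\log\E[e^{\Pi(t)/4}]\le Cp$ on $T$. With Lemma \ref{lem:point}, this yields
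\begin{equation}\label{eq:above}
\E[e^{4\Psi(t)}]\le e^{Cp}\quad\mbox{ for all }t\in T .
\end{equation}

By convexity, the length of $\{\Phi\le y\}$ is at most $(1+y/(\theta\eps))|T|$. Therefore $\int e^{-\Phi}\le(1+1/\kappa)|T|$. For $r\in\{1,2\}$, let $\mathcal A_r:=|T|^{-1}\int_\Rb e^{-r\Psi}$. Minkowski's inequality and \eqref{eq:below} give $\|\mathcal A_r\|_2\le e^{Cp}$. By Jensen's inequality, $1/\mathcal A_r\le|T|^{-1}\int_Te^{r\Psi}$, so that \eqref{eq:above} gives $\|1/\mathcal A_r\|_2\le e^{Cp}$. Since \eqref{eq:est} reads $\theta(\ESh-\ES)=\log(\mathcal A_1/\mathcal A_2)$,
$$
\E\big[e^{\theta|\ESh-\ES|}\big]\le\E[\mathcal A_1/\mathcal A_2]+\E[\mathcal A_2/\mathcal A_1]\le e^{Cp},
$$
which implies \eqref{eq:goal}.

\paragraph{The case $p>m$.} Here $J=0$ and $h_0=\eps$, and we drop the layer index. Let $A$ attain the maximum in \eqref{eq:ES}, and let $t:=\min_{i\in A}\mu^i$. On the one hand, $\ESh\ge\ES-\frac\eps m\sum_{i\in A}\zeta^i$. On the other hand, \eqref{eq:RU} applied to the scores and Lemma \ref{lem:screen}(b) give
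$$
\ESh\le t+2\eps+\frac1m\sum_{i\le n}(Y^i-t-2\eps)^+\le\ES+2\eps+\frac\eps m\sum_{i\in A}\zeta^i+\eps\,\frac{3m+2\Gamma}{m\lambda_1}.
$$
As $\zeta^i\le1+\rho(\zeta^i)$ and $m\lambda_1\ge p$, we obtain
$$
p|\ESh-\ES|/\eps\le6p+\lambda_1\sum_{i\in A}\rho(\zeta^i)+2\Gamma .
$$
Since $n/\lambda_{L+1}\le m<p$, Lemma \ref{lem:screen} and the Cauchy--Schwarz inequality give \eqref{eq:goal}. \qed

\section{Lower bounds for adaptive strategies}\label{sec:lower}

In this section, the $P^i_k$ are independent with laws $\mathcal N(\mu^i,\sigma^2)$, so that Assumption \ref{ass} holds with $c=0$. In the proofs we take $\sigma=1$, and the symbols $J$, $N$ and $\eps$ are given new values. Let $N^i_\ell$ be the number of payoffs of scenario $i$ observed during the first $\ell$ steps, and $N^i:=N^i_L$. Every new observation is a fresh Gaussian variable. We may thus assume that the sum of the first $k$ observed payoffs of scenario $i$ is $W^i_k$, where the $W^i$ are independent Brownian motions with drifts $\mu^i$.

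\subsection{Optimality for every number of steps}

\begin{theorem}\label{thm:lower}
For all $p\ge1$, $L\ge1$ and $K\ge1$, the output $\ESh$ of any $L$-step strategy with budget $K$ satisfies
$$
\sup_{\mu\in\Rb^n}\|\ESh-\ES\|_p\ge\sigma\Rr/C .
$$
\end{theorem}

The proof compares two priors, see \cite[Chapter 2]{Tsy}, and reduces their relative entropy to problems with a single scenario, in the spirit of \cite{LV}. Under both priors, most losses are zero and the others are spread over about $D$ dyadic scales. The point is that the factors $D$ and $\Lambda$ multiply. This comes from the next lemma, whose bound does not depend on the number of scales.

\begin{lemma}\label{lem:single}
Let $W$ be a standard Brownian motion in a filtration $(\mathcal F_s)_{s\ge0}$. Let $0=N_0\le\dots\le N_L=N$ be bounded stopping times such that $N_\ell$ is $\mathcal F_{N_{\ell-1}}$-measurable. Given $\eps>0$ and $J\ge0$, set $a_j:=2^j\eps$ and $r_j(s):=\cosh(a_jW_s)e^{-a_j^2s/2}$ for $0\le j\le J$. Then, for $0<w\le1$,
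\begin{equation}\label{eq:single}
\E\Bigg[\frac{\big(\sum_j(r_j(N)-1)/a_j\big)^2}{1+w\sum_jr_j(N)}\Bigg]\le\frac{C\,\E[N]}{w\log^{(L)}(1/w)}.
\end{equation}
\end{lemma}

\begin{proof}
Each $r_j(\cdot)$ is a positive martingale. Write $r_j:=r_j(N)$ and, for $z\ge2$,
$$
\Sigma(z):=\sum_ja_j^{-2}\,\E[r_j\1_{\{r_j>z\}}].
$$

\emph{Step 1.} Let $u:=|W_N|+\sqrt N$, so that $\E[u^2]\le4\E[N]$. If $a_ju\le1$, then $|r_j-1|\le a_j^2u^2$. For the other indexes, we use $|r_j-1|\le z+r_j\1_{\{r_j>z\}}$. Summing two geometric series, we get
$$
\Big|\sum_j\frac{r_j-1}{a_j}\Big|\le4zu+\sum_j\frac{r_j}{a_j}\1_{\{r_j>z\}}.
$$
The square of the last sum is at most $(\sum_jr_j)\sum_ja_j^{-2}r_j\1_{\{r_j>z\}}$. The left-hand side of \eqref{eq:single} is thus bounded by
\begin{equation}\label{eq:split}
128z^2\,\E[N]+2\Sigma(z)/w .
\end{equation}

\emph{Step 2.} We show that $\Sigma(2)\le C\E[N]$. Let $\tau_j$ be the first time at which $|W|=1/a_j$. Up to $\tau_j$, we have $r_j(\cdot)\le\cosh1<2$. By optional stopping,
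$$
\E[r_j\1_{\{r_j>2\}}]\le\E[r_j\1_{\{\tau_j\le N\}}]\le2\Pb[\tau_j\le N].
$$
Moreover, $\sum_ja_j^{-2}\1_{\{\tau_j\le N\}}\le\frac43\sup_{s\le N}W_s^2$. The claim follows from Doob's inequality.

\emph{Step 3.} Let $\lambda\ge1$, $z_0:=1$ and $z_\ell:=z_{\ell-1}e^{\lambda z_{\ell-1}}$. We show that $\Sigma(z_L)\le C\E[N]/\lambda$. The event $\{r_j>z_L\}$ is covered by the events
$$
A_{j\ell}:=\{r_j(N_{\ell-1})\le z_{\ell-1},\ r_j(N_\ell)>z_\ell\},\quad1\le\ell\le L,
$$
and $\E[r_j\1_{A_{j\ell}}]=\E[r_j(N_\ell)\1_{A_{j\ell}}]$. Set $y:=\lambda z_{\ell-1}\ge1$ and $v:=a_j^2(N_\ell-N_{\ell-1})$. Given $\mathcal F_{N_{\ell-1}}$, the number $v$ is known and $a_j(W_{N_\ell}-W_{N_{\ell-1}})$ has the law of $\sqrt v\,\xi$, with $\xi$ standard Gaussian. We use $\cosh(x+x')\le e^{|x'|}\cosh x$, then symmetry and a shift of $\xi$. Integrating over $\xi$ only, we obtain
\begin{align*}
\E[r_j(N_\ell)\1_{A_{j\ell}}|\mathcal F_{N_{\ell-1}}]&\le z_{\ell-1}\E\big[e^{\sqrt v|\xi|-v/2}\1_{\{\sqrt v|\xi|-v/2>y\}}\big]\\
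&=2z_{\ell-1}\Pb[\sqrt v\,\xi+v/2>y]\le96z_{\ell-1}\big(1\wedge(v/y)^2\big).
\end{align*}
For $v\le y$, the last bound is Markov's inequality for $\xi^4$. Now $\sum_ja_j^{-2}(1\wedge a_j^4x^2)\le3x$ for $x\ge0$. Taking $x=(N_\ell-N_{\ell-1})/y$ gives
$$
\sum_ja_j^{-2}\,\E[r_j\1_{A_{j\ell}}]\le C\,\E[N_\ell-N_{\ell-1}]/\lambda,
$$
and it remains to sum over $\ell$.

\emph{Step 4.} Let $y_1:=\log^{(L)}(1/w)$. If $y_1\le8$, the result follows from \eqref{eq:split} with $z=2$ and Step 2. Otherwise, no truncation occurs in the definition of $y_1$, and the recursion $y_{\ell+1}:=e^{y_\ell}$ ends at $y_{L+1}=1/w$. Take $\lambda:=y_1/8$ in Step 3. Then $z_\ell\le y_{\ell+1}^{1/4}$ for $1\le\ell\le L$. Indeed, $\log z_1=y_1/8$ and, by induction, for $\ell\ge2$,
$$
\log z_\ell\le2\lambda z_{\ell-1}\le\tfrac14y_1y_\ell^{1/4}\le\tfrac14y_\ell,
$$
because $y_1\le\log y_\ell\le y_\ell^{3/4}$. Hence $z_L^2\le w^{-1/2}\le1/(wy_1)$. We conclude by \eqref{eq:split} with $z=z_L$.
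\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal R$ be the supremum in the statement. In Steps 1 to 3, we assume that $p\le m$. If $m\ge2^{11}p$, let $J$ be the largest integer such that $4^J\le2^{-11}m/p$. Otherwise, let $J:=0$. In both cases, $D\le11(J+1)$. Set
$$
w:=\frac m{2n(J+1)},\qquad a_j:=2^j\eps\ \mbox{ for }0\le j\le J,
$$
where $\eps$ is chosen below. Under $\Pb$, the $\mu^i$ are independent, take each of the values $\pm a_j$ with probability $w/2$, and are zero otherwise. Under $\Pb'$, the probability $w/2$ is replaced by $(1-2^{-j})w/2$. Under both priors, $\mu^i=0$ with probability at least $3/4$.

\emph{Step 1: relative entropy.} Let ${\rm KL}$ be the relative entropy of the law of the observations, including the seed, under $\Pb'$ with respect to their law under $\Pb$. With respect to the case $\mu=0$, the likelihood of $\mu$ is $\prod_i\exp(\mu^iW^i_{N^i}-(\mu^i)^2N^i/2)$. The two laws therefore have densities $\prod_if_i$ and $\prod_if'_i$, where
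$$
f_i=1+w\sum_j(r^i_j-1)\ge\frac34\Big(1+w\sum_jr^i_j\Big),\qquad f_i-f'_i=w\eps\sum_j\frac{r^i_j-1}{a_j},
$$
and $r^i_j:=\cosh(a_jW^i_{N^i})e^{-a_j^2N^i/2}$. Let $\E^i:=\E'[\,\cdot\,|\mu^i=0]$. For functions of the observations, $\E'[\,\cdot\,]=\E^i[f'_i\,\cdot\,]$. Moreover, $\E^i[f_i]=\E^i[f'_i]=1$. Since $\log x\le x-1$,
$$
{\rm KL}=\sum_i\E'\Big[\log\frac{f'_i}{f_i}\Big]\le\sum_i\E^i\Big[f'_i\Big(\frac{f'_i}{f_i}-1\Big)\Big]=\sum_i\E^i\Big[\frac{(f_i-f'_i)^2}{f_i}\Big].
$$
Under $\E^i$, Lemma \ref{lem:single} applies to $W^i$ and $(N^i_\ell)_\ell$, in the filtration of $W^i$ enlarged at time $0$ by the seed and by the whole paths of the other scenarios. Since $\sum_i\E^i[N^i]\le\frac43\sum_i\E'[N^i]\le\frac43K$, there is a numerical constant $C_2$ such that
\begin{equation}\label{eq:KL}
{\rm KL}\le C_2\,w\eps^2K/\log^{(L)}(1/w).
\end{equation}

\emph{Step 2: separation.} We claim that, for a numerical constant $\eta\in(0,1]$ and some $y\in\Rb$,
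\begin{equation}\label{eq:sep}
\Pb[\ES\le y+\eps/16]^{1/2}+\Pb'[\ES>y-\eps/16]^{1/2}\le e^{-\eta p}.
\end{equation}

Suppose first that $m\ge2^{11}p$. Under both priors, the expected number of non-zero losses is at most $m/2$. By Chernoff's bound, this number exceeds $m$ with probability at most $e^{-m/6}\le e^{-8p}$. Outside this event, $\ES=\bar\mu:=\frac1m\sum_i(\mu^i)^+$, because $n\ge2m$. We have
$$
\E[\bar\mu]-\E'[\bar\mu]=\frac nm\sum_j\frac w22^{-j}a_j=\frac\eps4 .
$$
Let $y$ be the midpoint of these two means. The terms of $\bar\mu$ lie in $[0,a_J/m]$, and its variance is at most $a_J^2/(4m)$. By Bernstein's inequality, a deviation of $\eps/16$ in a given direction has probability at most $\exp(-4^{-J}m/256)\le e^{-8p}$. The left-hand side of \eqref{eq:sep} is thus at most $2\sqrt2e^{-4p}\le e^{-p}$.

Suppose now that $m<2^{11}p$, and take $y:=\eps/16$. As $J=0$, we have $\ES=0$ under $\Pb'$. Under $\Pb$, the numbers $X^+$ and $X^-$ of positive and negative losses are binomial with mean $m/4$. The events $\{X^+>m/8\}$ and $\{X^-\le m\}$ are increasing in $\mu$, and each has probability at least $1-e^{-m/32}$. On their intersection, $\ES>\eps/8$. By Harris' inequality,
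$$
\Pb[\ES\le\eps/8]\le1-(1-e^{-m/32})^2 .
$$
For $\eta$ small enough, this is at most $e^{-2\eta m}$ for all $m\ge1$. Since $m\ge p$, \eqref{eq:sep} follows.

\emph{Step 3: testing.} Choose $\eps$ so that the right-hand side of \eqref{eq:KL} equals $\eta p$. By Jensen's inequality, the Hellinger affinity of the two laws of the observations is at least $e^{-{\rm KL}/2}$. By the Cauchy--Schwarz inequality, it is at most $\Pb[\ESh\le y]^{1/2}+\Pb'[\ESh>y]^{1/2}$. Using \eqref{eq:sep} and Markov's inequality, we get
\begin{equation}\label{eq:test}
e^{-\eta p/2}\le e^{-\eta p}+2(16\mathcal R/\eps)^{p/2}.
\end{equation}
Since $p\ge1$, this implies $\mathcal R\ge\eps/C$, that is,
$$
\mathcal R^2\ge\frac{p\,n(J+1)}{C\,mK}\,\log^{(L)}\Big(\frac{2n(J+1)}m\Big).
$$
The map $\log^{(1)}$ is non-decreasing, $1$-Lipschitz and bounded below by one. Hence $\log^{(L)}(ax)\le\log^{(L)}(x)+\log a\le(1+\log a)\log^{(L)}(x)$ for $a\ge1$. As $D\le11(J+1)$ and $H\le2D\Lambda$, we obtain $\mathcal R\ge\Rr/C$.

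\emph{Step 4: the case $p>m$.} Here $\Rr^2=n(\Lambda+p/m)/K$. The case $p=m$ and the monotonicity of the $\Lb^p$-norms give $\mathcal R^2\ge n\Lambda/(CK)$. Now let $\Pb'$ correspond to $\mu=0$, and let $A$ consist of $m$ scenarios with the smallest values of $\E'[N^i]$. Let $\Pb$ correspond to $\mu=\eps\1_A$. Then ${\rm KL}=\frac{\eps^2}2\sum_{i\in A}\E'[N^i]\le\eps^2mK/(2n)$, and \eqref{eq:sep} holds with $y=\eps/2$. For $\eps^2=2\eta pn/(mK)$, \eqref{eq:test} gives $\mathcal R^2\ge pn/(CmK)$.
\end{proof}

\subsection{The cost of detecting the worst scenarios}

We now justify the comparison made in the introduction. The next statement is a Gaussian counterpart of the lower bound of \cite{ZCL}, and we include its proof for completeness.

\begin{proposition}\label{prop:detect}
If a strategy with budget $K$ and any number of steps returns a set $\hat A$ of $m$ scenarios, then
$$
\sup_{\mu\in\Rb^n}\E\Big[\ES-\frac1m\sum_{i\in\hat A}\mu^i\Big]\ge\frac\sigma{140}\sqrt{\frac nK}.
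$$
\end{proposition}

The variable inside the expectation is the permutation error of \cite{BRV}, whose $\Lb^p$-norm is dominated by the bounds of \cite[Proposition 2.2 and Corollary 2.3]{BRV}. In the worst case, these bounds are therefore at least of order $\sigma\sqrt{n/K}$, for every allocation. By Jensen's inequality, so is the actual error of any method that selects $m$ scenarios and prices them on fresh paths. For $p\le m$, the ratio of this order to $\sigma\Rr$ is of order $\sqrt{m/(pD\Lambda)}$.

\begin{proof}
Let the $\mu^i$ be independent, equal to $h$ with probability $\alpha:=m/n\le1/2$, and zero otherwise. By Pinsker's inequality, the laws of the observations given $\mu^i=h$ and given $\mu^i=0$ are at total variation distance at most $\frac h2\E[N^i|\mu^i=0]^{1/2}\le h(\E[N^i]/2)^{1/2}$. Hence
$$
\E\Big[\frac1m\sum_{i\in\hat A}\mu^i\Big]=\frac hn\sum_i\Pb[i\in\hat A|\mu^i=h]\le h\Big(\alpha+h\sqrt{\frac K{2n}}\Big).
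$$
The number $X$ of non-zero losses has mean $m$ and variance $m(1-\alpha)$. Thus
$$
\E[\ES]=h\Big(1-\frac{\E|X-m|}{2m}\Big)\ge h\big(1-\tfrac12\sqrt{1-\alpha}\big)\ge h\big(\alpha+\tfrac17\big).
$$
It remains to take $h=\sqrt{2n/K}/14$.
\end{proof}

\section{Common paths and well separated scenarios}\label{sec:compl}

The algorithm of Section \ref{subsec:algo} uses distinct paths for distinct scenarios. The selection term of \cite{BRV} only involves the variances of differences, which are small when the scenarios are strongly correlated. The same gain is available here.

\begin{corollary}
Let Assumption \ref{ass} hold, and let the differences $P^i-P^1$ satisfy it with constants $(\sigma_*,c_*)$. If $K\ge CnH$, there is an $L$-step strategy with budget $K$ such that
$$
\|\ESh-\ES\|_p\le C\Big(\sigma_*\Rr+c_*\frac{nH}K+\sigma\sqrt{\frac pK}+c\frac pK\Big).
$$
If $P$ is Gaussian with variances $\sigma^2$ and a known common correlation $\varrho\in[0,1)$, the optimal worst-case error is of order $\sigma\sqrt{1-\varrho}\,\Rr+\sigma\sqrt{p/K}$.
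\end{corollary}

\begin{proof}
We have $\ES(\mu)=\mu^1+\ES((\mu^i-\mu^1)_i)$. Apply Theorem \ref{thm:upper} with budget $\lfloor K/3\rfloor$ to the differences, each of which costs at most two evaluations. Estimate $\mu^1$ from $\lfloor K/3\rfloor$ further paths and use Bernstein's inequality. This proves the upper bound, and $\sigma_*^2=2\sigma^2(1-\varrho)$ in the Gaussian case.

For the lower bound, write $P^i_k=\mu^i+\sigma\sqrt{1-\varrho}\,\xi^i_k+\sigma\sqrt\varrho\,\xi^0_k$ with independent standard Gaussian variables. If the $\xi^0_k$ are revealed, Theorem \ref{thm:lower} gives $\sigma\sqrt{1-\varrho}\,\Rr/C$. Suppose instead that $\varrho>0$, that the $\xi^i_k$, $i\ge1$, are revealed, and that all the $\mu^i$ are equal to $x$. At most $K$ independent variables with law $\mathcal N(x,\varrho\sigma^2)$ are then observed. The argument leading to \eqref{eq:test}, with $x\in\{0,\eps\}$, gives $\sigma\sqrt{\varrho p/K}/C$. We conclude by noting that $\Rr\ge\sqrt{p/K}$.
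\end{proof}

Theorem \ref{thm:upper} is uniform in $\mu$. For a particular book, the bound of \cite{BRV} can be smaller, and the two guarantees can then be combined.

\begin{corollary}
In the setting of Theorem \ref{thm:upper}, let $\ESh'$ be the output of another $L$-step strategy with budget $K$, for instance that of \cite{BRV}. Given $x\ge0$, let $\ESh_x$ be the projection of $\ESh'$ on $[\ESh-x\delta,\ESh+x\delta]$. It is computed in $L$ steps with budget $2K$, and
$$
\|\ESh_x-\ES\|_p\le\min\big\{(1+x)\delta,\ \|\ESh'-\ES\|_p+e^{-x}\delta\big\}.
$$
\end{corollary}

\begin{proof}
Run the two strategies in parallel, and let $U:=|\ESh-\ES|/\delta$. Then $|\ESh_x-\ES|$ is bounded both by $(U+x)\delta$ and by $|\ESh'-\ES|+(U-x)^+\delta$. By Theorem \ref{thm:upper}, $\|U\|_p\le1$ and $\E[((U-x)^+)^p]\le\E[e^{p(U-x-1)}]\le e^{-px}$.
\end{proof}

\section{Conclusion}

For Gaussian payoffs and $K\ge2500\,nH$, the best worst-case $\Lb^p$-error for the historical expected shortfall is of order $\sigma\Rr$, uniformly in the number of scenarios, the size of the tail, the number of steps and $p$. Sub-gamma payoffs only add a term in $1/K$. At a fixed confidence level, the dependence on the number of scenarios is logarithmic, whereas detecting the worst scenarios makes it polynomial. Each additional launch of the pricer replaces the factor $\Lambda$ by its logarithm, and none removes the factor $D$. Our constants are large and have not been optimized. We have run no numerical tests, and we do not claim a practical gain for the values $n=253$ and $m=6$ used in \cite{BRV}.

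\end{document}
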